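\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{lemma}[assumption]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\SVD}{SVD}

\title{Minimax Estimation of Spatial-Temporal Loading Spaces\\ under Arbitrary Stationary Nugget Effects}
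\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurements of $p$ variables at $n$ sites and $T$ times can often be summarized by a small matrix factor with smooth spatial loadings. For this model, Chen, Yun, Chen and Yao gave the rate $p^{\gamma}T^{-1/2}$ for the spatial and variable loading spaces, where $\gamma$ measures the weakness of the factors. We determine the minimax rates when the nugget effects are independent across sites. With $\delta\asymp p^{\gamma/2}(nT)^{-1/2}+p^{\gamma}n^{-1}T^{-1/2}$ and $\kappa$-smooth loading functions, they are $\delta$ for the variable loading space and $\min\{\sqrt n\,\delta,\delta^{\kappa/(\kappa+1)}\}$ for the spatial loading space. Uniformly consistent estimation is possible exactly when $p^\gamma=o(n\sqrt T)$. The nugget at each site may be any second-order stationary process with bounded variances, so it may be periodic, have long memory, or lack higher moments. The lower bounds, proved for separated sites, already hold for Gaussian nuggets that are independent over time. Serial dependence of the nugget therefore has no effect on the minimax rates. The estimators use an instrument built by clipping Fourier coefficients. We also obtain matching bounds when the correlation between variables is restricted, and error bounds for signal recovery and spatial prediction.
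\end{abstract}

\section{Introduction}

Environmental monitoring networks record many variables at many stations over long periods. Part of the variation in these records is shared and changes smoothly over space. The rest belongs to individual stations and is called the nugget effect. This local part can be very persistent. A sensor may drift slowly, or a nearby source may follow its own cycle, and either can affect all the variables measured at the station.

\citet{CYCY} model the shared part by a low-dimensional matrix factor, a variable loading matrix and a few spatial loading functions. Their main results, Theorems 5.7 and 5.8, state that the loading spaces can be estimated at the rate $p^\gamma T^{-1/2}$. This rate does not improve with the number of sites or with the smoothness of the loading functions. Their model also permits serially correlated nuggets, but their analysis rests on bounds derived for white noise.

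In this paper we find the optimal rates for that model and attain them without limiting the memory of the nugget. The method starts from an elementary fact. Suppose that the Fourier transform of a weight sequence $z_1,\dots,z_T$ is $O(\sqrt T)$ at every frequency. Then $T^{-1}\sum_tz_t\varepsilon_t=O_p(T^{-1/2})$ for every centered stationary process $\varepsilon_t$ of bounded variance. We use one group of sites to build weights that have this property and remain correlated with the latent factor. These weights then serve as an instrument at the other sites.

\subsection{Related works}

The closest work is \citet{CYCY}. It combines the matrix factor model of \citet{WLC} with the device of splitting the sites, which \citet{HYZ} used for a univariate field with a temporally white nugget. We use that device too.

Faster rates have been proved for matrix and tensor factor models by projecting on preliminary loading estimates. \citet{ZX} obtain optimal rates for independent Gaussian entries, and \citet{HCYZ} do so for Gaussian errors that are independent over time. \citet{CF} and \citet{YHKZ} treat strong factors with weakly dependent errors. \citet{CL} allow weak factors, with errors that have four moments and are linear processes with absolutely summable coefficients. Smooth loadings are exploited by \citet{FLW}, by \citet{CXCF} for tensors with light-tailed noise, and by \citet{HSZ} for a functional CP model. Our projection and smoothing steps come from this literature, where rates of the form obtained below are familiar for well-behaved noise. To our knowledge, no earlier result gives these rates for errors with an unrestricted spectral measure and only two moments.

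Vector factor models with long memory have recently been studied by \citet{WH} and \citet{AHT}. In regression with observed regressors, \citet{RH} and \citet{HR} restore $\sqrt T$-consistency under long memory by weighting frequencies. Normalizing Fourier amplitudes before cross-correlating two signals is classical in engineering \citep{KC}. Our instrument is related to both ideas. Here the regressor is latent, the noise may be much stronger than the signal, and no spectral density need exist.

\subsection{Contribution}

When only the variances of the nugget are bounded, as in \citet{CYCY}, the results compare as follows. Here $\delta\asymp p^{\gamma/2}(nT)^{-1/2}+p^\gamma n^{-1}T^{-1/2}$.

\begin{center}
\begin{tabular}{lll}
\hline
 & \citet{CYCY} & This paper\\ \hline
Sample size condition & $p^\gamma=o(\sqrt T)$ & $p^\gamma=o(n\sqrt T)$\\
Variable loading space & $p^\gamma T^{-1/2}$ & $\delta$\\
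Spatial space, half the sites & $p^\gamma T^{-1/2}$ & $\min\{\sqrt n\,\delta,\delta^{\kappa/(\kappa+1)}\}$\\
Spatial space, all sites & $p^\gamma T^{-1/2}+(np^{1-\gamma})^{-1/2}$ & $\min\{\sqrt n\,\delta,\delta^{\kappa/(\kappa+1)}\}$\\ \hline
\end{tabular}
\end{center}

The gain is a factor of order at least $\sqrt n$ for the variable loading space. For the spatial loading space it is at least $\min(p^{\gamma/2},\sqrt n)$ before any smoothing. We prove that the sample size condition and the rates for the two full spaces are optimal, with no logarithmic gap. Under the same condition we find the minimax rates for every bound on the spectral norm of the nugget covariance.

We assume that nuggets at different sites are independent, whereas \citet{CYCY} state only that they are uncorrelated. Some strengthening is unavoidable. We show that under zero correlation alone, no estimator attains even $p^\gamma T^{-1/2}$ when $T\gg n^2$.

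\subsection{Notation and Organization}

For a matrix $U$, we write $\|U\|$, $\|U\|_F$, $\sigma_k(U)$ and $U^+$ for its spectral norm, Frobenius norm, $k$-th singular value and Moore--Penrose inverse. Its column space is $\cM(U)$, with orthogonal projector $\Pi_U$. The columns of $\SVD_k(U)$ are $k$ leading left singular vectors. The loss is $\cD(U,V)=\|\Pi_U-\Pi_V\|$. For spaces of the same fixed dimension it equals $\|(I-\Pi_U)\Pi_V\|$ and is equivalent to the loss of \citet{CYCY}. Positive constants $c,C$ depend only on the fixed quantities $d,r,\kappa,q,C_0$ introduced below.

Section \ref{sec:model} gives the model, and Sections \ref{sec:est} and \ref{sec:pred} define the estimators and predictors. Section \ref{sec:theory} states the results and Section \ref{sec:summary} concludes. All proofs are in the Appendix.

\section{Model}\label{sec:model}

At distinct deterministic sites $s_1,\dots,s_n\in[0,1]^2$ and times $t=1,\dots,T$, we observe
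\[
y_t(s)=\xi_t(s)+\varepsilon_t(s)\in\R^p,\qquad \xi_t(s)=BX_t^\top a(s).
\]
Here $X_t$ is a latent $d\times r$ factor, $B$ is the $p\times r$ variable loading matrix, $a=(a_1,\dots,a_d)^\top$ collects the spatial loading functions, and $\varepsilon_t(s)$ is the nugget. With one row for each site, the model reads
\begin{equation}\label{eq:model}
Y_t=\Xi_t+E_t=AX_tB^\top+E_t,\qquad A=(a(s_1),\dots,a(s_n))^\top .
\end{equation}
The targets are $\cM(A)$ and $\cM(B)$. The dimensions $d$ and $r$ are fixed and known.

The sites are divided into seven groups without reference to the observations. For a set $\cI$ of groups, $R_\cI$ is the matrix that selects the corresponding rows, and
\[
A_\cI=R_\cI A,\qquad Y_{\cI,t}=R_\cI Y_t,\qquad E_{\cI,t}=R_\cI E_t .
\]
A single group is indicated by its number.

\section{Estimation}\label{sec:est}

\subsection{Spatial smoothers}

Let $\kappa>0$ be the smoothness of $a$, and put $m=\lceil\kappa\rceil-1$. Divide $[0,1]^2$ into $H^2$ equal squares. Consider the functions that are polynomials of degree at most $m$ on each square, evaluated at the sites in $\cI$. Let $P_{\cI,H}$ be the orthogonal projector onto the resulting space of vectors, and set $P_{\cI,\infty}=I$.

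Let $\bar P_{l,H}$ be the analogous projector for piecewise constant functions on group $l$. Define
\[
W_l=\sum_{j\ge0}4^{-j}\bar P_{l,2^j}.
\]
The projectors equal $I$ once the squares separate the sites, so this series is summed in finitely many steps. The matrix $W_l$ preserves the order of magnitude of the signal while averaging the nugget over sites.

\subsection{Clipped instruments}

Let $N$ be the largest even integer not exceeding $T/3$. We use the \emph{early window} $\{1,\dots,N\}$ and the \emph{late window} $\{2N+1,\dots,3N\}$. Within either window, times are relabeled $1,\dots,N$.

For a sequence $u=(u_1,\dots,u_N)$ of real vectors, set
\[
\|u\|_N^2=\frac1N\sum_{t=1}^N\|u_t\|^2,\qquad
\tilde u_j=\frac1{\sqrt N}\sum_{t=1}^Nu_t\ee^{-\ii t\omega_j},\qquad \omega_j=\frac{2\pi j}N,\quad 1\le j\le N .
\]
For $\tau\ge1$, let $\cC_\tau u$ be the sequence with Fourier coefficients
\[
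\tilde u_j\min\{1,\ \tau\|u\|_N/\|\tilde u_j\|\},
\]
where zero coefficients stay zero. It is real by conjugate symmetry. With the taper $h_t=1-|2t/N-1|$ and $K=\lceil\log_4N\rceil$, the \emph{instrument built from $u$} is the stacked vector
\begin{equation}\label{eq:z}
z_t=h_t\,\big(4^{-k}(\cC_{2^k}u)_t\big)_{k=0}^K .
\end{equation}
Stacking avoids the choice of a clipping level, in the way that \citet{LY} pool several lags. For a sequence $V$ of matrices, put
\[
\Omega(V,z)=\frac1N\sum_{t=1}^NV_t\otimes z_t^\top .
\]
Products and transposes of sequences are taken term by term. Thus $\Omega(FVG,z)=F\,\Omega(V,z)(G\otimes I)$ whenever $F$ and $G$ do not depend on $t$.

\subsection{Variable loading space $\cM(B)$}\label{sec:B}

\emph{Stage 1, in the early window.} Build the instrument $z^{(1)}$ from $\vect(W_1Y_{1,t})$, and compute the pilot estimator
\[
\hat G=\SVD_r\big\{\Omega\big((W_2Y_2)^\top,z^{(1)}\big)\big\}.
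\]
\emph{Stage 2, in the late window.} Build the instrument $z^{(2)}$ from $\vect(W_3Y_{3,t}\hat G)$, and set
\[
\hat Q_B=\SVD_r\big\{\Omega\big((W_4Y_4)^\top,z^{(2)}\big)\big\}.
\]
This estimator has no tuning parameter.

\subsection{Spatial loading space $\cM(A)$}

Let $\cI=\{4,5,6,7\}$ and $\cJ=\{1,2,3,7\}$, and choose $H\in\{1,2,\dots,\infty\}$. In the late window compute
\[
\hat Q_\cI=\SVD_d\big\{\Omega\big(P_{\cI,H}Y_\cI\hat G,z^{(2)}\big)\big\}.
\]
Repeat the whole construction with groups $1,2,3$ and $4,5,6$ interchanged, to obtain $\hat Q_\cJ$. The two estimates overlap on group 7, which allows them to be aligned. Define
\begin{equation}\label{eq:glue}
\hat M=R_\cI^\top(I-\hat Q_\cI\hat Q_\cI^\top)R_\cI+R_\cJ^\top(I-\hat Q_\cJ\hat Q_\cJ^\top)R_\cJ .
\end{equation}
The columns of $\hat Q_A$ are orthonormal eigenvectors for the $d$ smallest eigenvalues of $\hat M$.

\section{Prediction}\label{sec:pred}

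At any observed time, we estimate the signal matrix by
\[
\hat\Xi_t=\hat Q_A(W_7R_7\hat Q_A)^+\,W_7Y_{7,t}\,\hat Q_B\hat Q_B^\top .
\]
At a new site we predict $\xi_t(s)$ by $\hat\xi_t(s)=\hat\Xi_t^\top\varphi(s)$. The deterministic interpolation weights $\varphi(s)\in\R^n$ are required to satisfy
\begin{equation}\label{eq:interp}
\int_{[0,1]^2}\varphi(s)\varphi(s)^\top ds\preceq\frac CnI,\qquad
\sup_s\|A^\top\varphi(s)-a(s)\|\le Cn^{-\kappa/2}.
\end{equation}
On a regular grid, piecewise Lagrange interpolation of degree $m$ in each coordinate has these properties. Condition \eqref{eq:interp} is used only for prediction at new sites.

\section{Asymptotic properties}\label{sec:theory}

Fix $q>4$ and $C_0\ge1$. Let $\gamma\in[0,1]$, $\lambda=p^{1-\gamma}$ and $\nu\in[1,p]$.

\begin{assumption}\label{as:X}
\textbf{Factor process.} The vector $x_t=\vect(X_t)$ has mean zero and a covariance matrix $\Sigma_x$ that does not depend on $t$. Its entries satisfy $\E|x_{tj}|^q\le C_0$, and its strong mixing coefficients satisfy $\sum_{g\ge1}\alpha(g)^{1-4/q}\le C_0$. The smallest eigenvalues of $\E X_tX_t^\top$ and $\E X_t^\top X_t$ are at least $1/C_0$.
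\end{assumption}

\begin{assumption}\label{as:E}
\textbf{Nugget effects.} The factor process and the $n$ processes $\{\varepsilon_t(s_i)\}_{t\in\mathbb Z}$ are mutually independent. Each nugget process is centered and second-order stationary. Its covariance matrix $\Var\{\varepsilon_t(s_i)\}$ has diagonal entries at most $1$ and spectral norm at most $\nu$.
\end{assumption}

\begin{assumption}\label{as:B}
\textbf{Variable factor strength.} $\lambda/C_0\le\sigma_r(B)^2\le\|B\|^2\le C_0\lambda$.
\end{assumption}

\begin{assumption}\label{as:A}
\textbf{Spatial strength and smoothness.} For $l=1,\dots,7$, $\sigma_d(A_l)^2\ge n/C_0$. The partial derivatives of each $a_j$ of orders $0,\dots,m$ are bounded by $C_0$. Those of order $m$ are H\"older continuous with exponent $\kappa-m$ and constant $C_0$.
\end{assumption}

The mixing condition is that of \citet{CYCY}. They display only a second moment bound for the factor, but the lemma they take from \citet{WLC} uses the moment assumed here. Their proofs also use nondegeneracy of the factor. In Assumption \ref{as:E}, the value $\nu=p$ places no restriction on the correlation between variables and corresponds to their noise condition. The spectral measures are arbitrary and may differ between sites. If $\sigma_d(A)^2\asymp n$, random groups satisfy the strength condition in Assumption \ref{as:A} with probability $1-O(1/n)$, by Chebyshev's inequality applied to $A_l^\top A_l$.

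Let $\cP(\nu,C_0)$ be the class of models satisfying Assumptions \ref{as:X}--\ref{as:A}. Limits are taken as $T\to\infty$. The quantities $n,p,\gamma,\nu,H$ and the sites may depend on $T$, and $n$ and $p$ need not diverge. All $O_p$ statements are uniform over $\cP(\nu,C_0)$. Define
\[
\delta^2=\frac{\nu}{n\lambda T}\Big(1+\frac{\nu}{n\lambda}\Big),\qquad
\Delta_A=\min\big\{\sqrt n\,\delta,\ \delta^{\kappa/(\kappa+1)}\big\},\qquad
\Delta_B=\sqrt{p/\nu}\;\delta .
\]

\begin{theorem}\label{thm:A}
Under Assumptions \ref{as:X}--\ref{as:A} and $p^\gamma=o(n\sqrt T)$,
\[
\cD(\hat Q_A,A)=O_p\big(\min(H,\sqrt n)\,\delta+H^{-\kappa}\big).
\]
In particular, take $H=\lceil\delta^{-1/(\kappa+1)}\rceil$ if $\delta^{-1/(\kappa+1)}\le\sqrt n$, and $H=\infty$ otherwise. Then
\[
\cD(\hat Q_A,A)=O_p(\Delta_A).
\]
The same bounds hold for $\cD(R\hat Q_A,RA)$ whenever $R$ selects rows with $\sigma_d(RA)^2\ge n/C_0$.
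\end{theorem}

\begin{theorem}\label{thm:B}
Under Assumptions \ref{as:X}--\ref{as:A} and $p^\gamma=o(n\sqrt T)$,
\[
\cD(\hat Q_B,B)=O_p(\Delta_B).
\]
\end{theorem}

Taking $\nu=p$ gives the table in the Introduction. For bounded $\nu$ the rates become
\[
\Delta_B\asymp p^{\gamma/2}(nT)^{-1/2},\qquad
\Delta_A\asymp\min\big\{(\lambda T)^{-1/2},\ (n\lambda T)^{-\kappa/(2\kappa+2)}\big\}.
\]
Neither theorem requires regularly spaced sites. The next theorem shows that both rates are optimal for separated sites.

\begin{theorem}\label{thm:lower}
Suppose that $p>r$, that $\|s_i-s_j\|\ge n^{-1/2}/C_0$ for $i\ne j$, and that some function $a$ satisfies Assumption \ref{as:A}. There are constants $C_1,n_0,c$ such that, for $n\ge n_0$ and all $T,\gamma,\nu$,
\begin{align*}
\inf_{\hat Q}\sup_{\cP(\nu,C_1)}\Pr\big\{\cD(\hat Q,A)\ge c\min(\Delta_A,1)\big\}&\ge1/7,\\
\inf_{\hat Q}\sup_{\cP(\nu,C_1)}\Pr\big\{\cD(\hat Q,B)\ge c\min(\Delta_B,1)\big\}&\ge1/7.
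\end{align*}
The infima are over all estimators. Both bounds hold in the subclass where the factors and nuggets are Gaussian and independent over time.
\end{theorem}

Theorems \ref{thm:A} and \ref{thm:B} apply to $\cP(\nu,C_1)$ as well, so the upper and lower bounds match. For $\nu=p$ we have $\delta\ge p^\gamma/(n\sqrt T)$. In that class, $p^\gamma=o(n\sqrt T)$ is therefore necessary and sufficient for uniformly consistent estimation of either space.

The next proposition explains why we changed both the estimator and the assumption on the nugget.

\begin{proposition}\label{prop}
(i) Let $\gamma>0$ be fixed, $\nu=p$, and $n,p,T\to\infty$. There are models satisfying Assumptions \ref{as:X}--\ref{as:A} in which the loss of the partitioned spatial estimator of \citet{CYCY} tends to $1$ in probability.

(ii) Suppose that $p>r$ and that some $a$ satisfies Assumption \ref{as:A}. Enlarge $\cP(\nu,C_1)$ by requiring only that nuggets at different sites be uncorrelated at all lags. For every estimator $\hat Q$, the enlarged class contains a model with
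\[
\Pr\big\{\cD(\hat Q,B)\ge c\min(1,\nu/(n\lambda))\big\}\ge1/4 .
\]
\end{proposition}

For $\nu=p$, the bound in (ii) is $c\min(1,p^\gamma/n)$, however large $T$ is. We close with the error bounds for the signal.

\begin{theorem}\label{thm:signal}
Under the conditions of Theorem \ref{thm:A}, with $H$ chosen as there, for any deterministic $t\le T$,
\[
\frac1{\sqrt{np}}\|\hat\Xi_t-\Xi_t\|_F=O_p\Big(p^{-\gamma/2}(\Delta_A+\Delta_B)+\sqrt{\nu/(np)}\Big).
\]
If \eqref{eq:interp} holds, then $\{p^{-1}\int\|\hat\xi_t(s)-\xi_t(s)\|^2ds\}^{1/2}$ obeys the same bound with $p^{-\gamma/2}n^{-\kappa/2}$ added.
\end{theorem}

For bounded $\nu$, the first bound is $O_p\{(pT)^{-1/2}+(nT)^{-1/2}+(np)^{-1/2}\}$ for every $\gamma$. Theorem 5.9 of \citet{CYCY}, whose proof takes $\nu$ to be bounded, gives $p^{\gamma/2}T^{-1/2}+(np)^{-1/2}$.

\section{Summary}\label{sec:summary}

We have determined the minimax rates for both loading spaces in model \eqref{eq:model}. They are the same for arbitrary stationary nuggets with two moments as for Gaussian nuggets that are independent over time. When the correlation between variables is unrestricted, we have also found the exact consistency threshold.

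Some questions remain. For $\nu\ll p$ we do not claim that $p^\gamma=o(n\sqrt T)$ is necessary, and for independent Gaussian entries it can be relaxed when $p$ is large \citep{ZX}. The best $H$ depends on $\kappa$, $\gamma$ and $\nu$, although $\hat Q_B$ and the choice $H=\infty$ need none of them. Finally, sample splitting loses constant factors, and we have not studied its effect in finite samples.

\appendix
\section{Proofs}

For $U\ge0$, the notation $U\gtrsim_p b$ means $b/U=O_p(1)$. We often use Markov's inequality in the following form: if a conditional expectation of $U$ is $O_p(b)$, then $U=O_p(b)$.

\subsection{Smoothers and instruments}

\begin{lemma}\label{lem:smooth}
For each group $l$ and each set $\cI$ of groups,
\begin{gather*}
\|A\|\le C\sqrt n,\qquad \|W_l\|_F\le2,\qquad \sigma_d(W_lA_l)\ge c\sqrt n,\\
\|P_{\cI,H}\|_F\le C\min(H,\sqrt n),\qquad \|(I-P_{\cI,H})A_\cI\|\le C\sqrt n\,H^{-\kappa}.
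\end{gather*}
\end{lemma}

\begin{proof}
The entries of $A$ are bounded. The ranks of $\bar P_{l,H}$ and $P_{\cI,H}$ are at most $H^2$ and $\min(CH^2,n)$, which gives both Frobenius bounds. Taylor expansion on each square gives the last bound, and also
\[
\|(I-\bar P_{l,H})A_l\|\le C\sqrt n\,H^{-\min(\kappa,1)} .
\]
Choose a constant $j_0$ for which the right side is at most $\sigma_d(A_l)/2$ at $H=2^{j_0}$. For $v\in\cM(A_l)$,
\[
\|v\|\,\|W_lv\|\ge v^\top W_lv\ge4^{-j_0}\|\bar P_{l,2^{j_0}}v\|^2\ge\tfrac34\,4^{-j_0}\|v\|^2 .
\]
Hence $\sigma_d(W_lA_l)\ge c\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $z$ be the instrument built from a deterministic sequence $u$. Let $V_t$ be random matrices, each entry of which is a centered second-order stationary process. Then
\[
\E\|\Omega(V,z)\|_F^2\le\frac4{3N}\,\|u\|_N^2\,\E\|V_1\|_F^2 .
\]
\end{lemma}

\begin{proof}
We have $\sum_th_t\ee^{\ii t\omega}=\ee^{\ii N\omega/2}\Phi(\omega)$, where
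\[
\Phi(\omega)=\sum_{|g|<N/2}(1-2|g|/N)\,\ee^{\ii g\omega}\ge0
\]
is a Fej\'er kernel. Summing over the Fourier frequencies removes every term with $g\ne0$, so $\sum_j\Phi(\omega+\omega_j)=N$ for all $\omega$. Fourier inversion now gives
\[
\Big\|\sum_th_t(\cC_\tau u)_t\ee^{\ii t\omega}\Big\|
\le\frac{\tau\|u\|_N}{\sqrt N}\sum_j\Phi(\omega+\omega_j)=\tau\sqrt N\,\|u\|_N .
\]
By \eqref{eq:z}, for every real $\omega$,
\[
\Big\|\sum_tz_t\ee^{\ii t\omega}\Big\|^2\le N\|u\|_N^2\sum_{k\ge0}16^{-k}4^k=\frac43N\|u\|_N^2 .
\]
Let $\eta_t$ be an entry of $V_t$. By Herglotz's theorem, $\E\eta_t\eta_{t'}=\int\ee^{\ii(t-t')\omega}\mu(d\omega)$ for a positive measure $\mu$ of mass $\E\eta_1^2$. Therefore
\[
\E\Big\|\sum_t\eta_tz_t\Big\|^2=\int\Big\|\sum_tz_t\ee^{\ii t\omega}\Big\|^2\mu(d\omega)\le\frac43N\|u\|_N^2\,\E\eta_1^2 .
\]
Sum over the entries and divide by $N^2$.
\end{proof}

The next lemma shows that clipping retains the signal. Its bound does not depend on the size of the noise $e$.

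\begin{lemma}\label{lem:clip}
Let $f,e,w$ be sequences of real vectors, with $f_t$ and $e_t$ of the same dimension. Put $\rho=\cC_\tau(f+e)-f-\cC_\tau e$. Then
\[
\Big\|\frac1N\sum_tw_t\rho_t^\top\Big\|_F\le\frac5{\sqrt\tau}\,\|f\|_N\Big(\frac1N\sum_j\|\tilde w_j\|^4\Big)^{1/4}.
\]
\end{lemma}

\begin{proof}
By Parseval's identity, clipping changes at most $N/\tau^2$ coefficients of any sequence. Hence $\tilde\rho_j=0$ outside a set $\Lambda$ with $|\Lambda|\le2N/\tau^2$.

Clipping projects each coefficient onto a centered ball. This projection is $1$-Lipschitz in the point and in the radius. The radii used for $f+e$ and for $e$ differ by at most $\tau\|f\|_N$. Thus $\|\tilde\rho_j\|\le2\|\tilde f_j\|+\tau\|f\|_N$ on $\Lambda$, and so $\|\rho\|_N\le(2+\sqrt2)\|f\|_N$.

By Parseval's identity and two applications of the Cauchy--Schwarz inequality, the left side of the claim is at most
\[
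\frac1N\sum_{j\in\Lambda}\|\tilde w_j\|\,\|\tilde\rho_j\|
\le\|\rho\|_N\Big(\frac{|\Lambda|}N\Big)^{1/4}\Big(\frac1N\sum_j\|\tilde w_j\|^4\Big)^{1/4}.
\]
Finally, $(2+\sqrt2)2^{1/4}<5$.
\end{proof}

\begin{lemma}\label{lem:factor}
Consider either window and put $w_t=h_tx_t$. For the early window let $\cF$ be the trivial $\sigma$-field. For the late window let $\cF$ be generated by the factors in the early window. Let $S$ be the $N\times N$ matrix with entries $\E(x_t^\top x_{t'}\mid\cF)$. Then
\[
\E\Big\|\frac1N\sum_tw_tx_t^\top-\frac12\Sigma_x\Big\|_F^2\le\frac CN,\qquad
\E\,\frac1N\sum_j\|\tilde w_j\|^4\le C,\qquad
\E\|S\|\le C\sqrt N .
\]
\end{lemma}

\begin{proof}
We use the inequality of \citet{Dav}. If the $\sigma$-fields generated by $U$ and $V$ have strong mixing coefficient $\alpha$, and $1/b+1/b'<1$, then
\[
|\Cov(U,V)|\le12\,\alpha^{1-1/b-1/b'}\|U\|_{L^b}\|V\|_{L^{b'}} .
\]
Put $\beta_g=\alpha(g)^{1-4/q}$ and $\beta_0=1$. This sequence is nonincreasing with bounded sum, so $\beta_N\le C/N$.

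The first bound follows from $\sum_th_t=N/2$ and $|\Cov(x_{ti}x_{tj},x_{t'i}x_{t'j})|\le C\beta_{|t-t'|}$.

For the second bound it suffices to treat one coordinate, so let $w_t$ be scalar. Write $|\tilde w_j|^2=\sum_{|g|<N}c_g\ee^{-\ii g\omega_j}$, where $c_g=N^{-1}\sum_{t-t'=g}w_tw_{t'}$. Each residue modulo $N$ contains at most two values of $g$. By Parseval's identity,
\[
\frac1N\sum_j|\tilde w_j|^4\le2\sum_gc_g^2=\frac2{N^2}\sum_{t_1+t_4=t_2+t_3}w_{t_1}w_{t_2}w_{t_3}w_{t_4}.
\]
After sorting, each quadruple in this sum has the form $t\le t+g\le t'\le t'+g$. Separate the first factor, which has mean zero, from the other three. Davydov's inequality with exponents $q$ and $q/3$ bounds the absolute expectation by $C\beta_g$. The sum over $t,t',g$ and the at most 24 orderings is at most $CN^2$.

For the third bound, the absolute row sums of $\E S$ are at most $C\sum_g\beta_g$, so $\|\E S\|\le C$. This settles the early window. In the late window let $U=x_t^\top x_{t'}$. Both $U$ and $\E(U\mid\cF)$ are bounded in $L^{q/2}$, and the windows are at least $N$ apart. Hence
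\[
\Var\{\E(U\mid\cF)\}=\Cov\{\E(U\mid\cF),U\}\le C\beta_N\le C/N .
\]
Summing over the entries gives $\E\|S-\E S\|_F^2\le CN$.
\end{proof}

\subsection{Factor loadings}

Throughout this subsection we assume $p^\gamma=o(n\sqrt T)$. We treat the two stages of Section \ref{sec:B} together by setting
\[
(l,G,v,z)=(1,I_p,p,z^{(1)})\ \text{ at stage 1},\qquad
(l,G,v,z)=(3,\hat G,\nu,z^{(2)})\ \text{ at stage 2}.
\]
In both cases $z$ is built from $u_t=Lx_t+e_t$, where
\[
L=(G^\top B)\otimes(W_lA_l),\qquad e_t=\vect(W_lE_{l,t}G),\qquad \|L\|\le C\sqrt{n\lambda}.
\]
Since the sites are independent, any deterministic matrices $F$ and $G_0$ satisfy
\begin{equation}\label{eq:var}
\E\|FE_{\cI,t}G_0\|_F^2\le\|F\|_F^2\max_i\tr\big[G_0^\top\Var\{\varepsilon_t(s_i)\}G_0\big].
\end{equation}
The trace is at most $p$ if $G_0=I_p$, and at most $r\nu$ if $G_0$ has $r$ orthonormal columns. The pilot $\hat G$ is independent of the nuggets in group 3. At both stages we therefore have
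\begin{equation}\label{eq:size}
\|e\|_N^2=O_p(v),\qquad \|u\|_N^2=O_p(n\lambda+v).
\end{equation}

\begin{lemma}\label{lem:noise}
Let $F$ be deterministic. Let the set $\cI$ exclude group 1 at stage 1, and groups $1,2,3$ at stage 2. Then
\[
\|\Omega(FE_\cI,z)\|_F^2=O_p\big(\|F\|_F^2\,p\,(n\lambda+v)/T\big).
\]
At stage 2 we also have
\[
\|\Omega(FE_\cI\hat G,z)\|_F^2=O_p\big(\|F\|_F^2\,\nu\,(n\lambda+\nu)/T\big).
\]
\end{lemma}

\begin{proof}
Condition on the factor process and on the nuggets of the excluded groups. This fixes $G$ and $u$ and leaves the law of $E_\cI$ unchanged. Apply Lemma \ref{lem:flat}, then \eqref{eq:var} and \eqref{eq:size}.
\end{proof}

\begin{lemma}\label{lem:strong}
At stage 1,
\[
\sigma_d\{\Omega(X,z)\}\gtrsim_p\sqrt{n\lambda},\qquad
\sigma_r\{\Omega(X^\top,z)\}\gtrsim_p\sqrt{n\lambda}.
\]
The same holds at stage 2, provided that $\cD(\hat G,B)=o_p(1)$.
\end{lemma}

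\begin{proof}
We have $\sigma_r(\hat G^\top B)^2\ge\sigma_r(B)^2\{1-\cD(\hat G,B)^2\}$. By Lemma \ref{lem:smooth}, at either stage $\sigma_{dr}(L)\ge c\sqrt{n\lambda}$ with probability tending to one.

Fix $k$ and put $\tau=2^k$. For large $T$ we have $k\le K$. The matrix $\Gamma=N^{-1}\sum_tx_tz_t^\top$ then contains the block of columns
\[
\frac{4^{-k}}N\sum_tw_t(\cC_\tau u)_t^\top=4^{-k}\Big(\frac12\Sigma_xL^\top+\Gamma_1+\Gamma_2+\Gamma_3\Big).
\]
Here $w_t=h_tx_t$ and, with $\rho=\cC_\tau u-Lx-\cC_\tau e$,
\[
\Gamma_1=\Big(\frac1N\sum_tw_tx_t^\top-\frac12\Sigma_x\Big)L^\top,\quad
\Gamma_2=\frac1N\sum_tw_t(\cC_\tau e)_t^\top,\quad
\Gamma_3=\frac1N\sum_tw_t\rho_t^\top .
\]
Lemma \ref{lem:factor} gives $\|\Gamma_1\|_F=o_p(\sqrt{n\lambda})$.

For $\Gamma_2$, condition on $\cF$ and on all the nuggets. This fixes $g_t=h_t(\cC_\tau e)_t$, because $\hat G$ uses only the early window. The nuggets are independent of the whole factor process, so the conditional mean of $x_t^\top x_{t'}$ is still $S_{tt'}$. Also $\|g\|_N\le\|e\|_N$. The conditional mean of $\|\Gamma_2\|_F^2$ is thus
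\[
\frac1{N^2}\sum_{t,t'}S_{tt'}\,g_t^\top g_{t'}\le\frac{\|S\|\,\|e\|_N^2}N=O_p(p/\sqrt T)=o_p(n\lambda),
\]
where the last step uses $p/\lambda=p^\gamma=o(n\sqrt T)$.

Lemmas \ref{lem:clip} and \ref{lem:factor} give $\|\Gamma_3\|_F\le2^{-k/2}Z\sqrt{n\lambda}$, where $Z=O_p(1)$ does not depend on $k$.

Now let $D=I_r\otimes b^\top$ for a unit vector $b\in\R^d$, or $D=b^\top\otimes I_d$ for a unit vector $b\in\R^r$. Then $Dx_t$ equals $X_t^\top b$ or $X_tb$. Accordingly, $\|D\Gamma\|_F$ equals $\|b^\top\Omega(X,z)\|$ or $\|b^\top\Omega(X^\top,z)\|$. In both cases $\|D\|=1$, and Assumption \ref{as:X} gives
\[
1/C_0\le\tr(D\Sigma_xD^\top)\le\|D\Sigma_x\|_F\|D\|_F .
\]
Hence $\|D\Sigma_x\|_F\ge c$. With probability tending to one, simultaneously for all such $D$,
\[
\|D\Gamma\|_F\ge4^{-k}\sqrt{n\lambda}\,\big\{c-2^{-k/2}Z-o_p(1)\big\}.
\]
Given $\epsilon>0$, choose a fixed $k$ with $\Pr(2^{-k/2}Z>c/2)\le\epsilon$ for all large $T$. Both singular values are then at least $4^{-k-1}c\sqrt{n\lambda}$ with probability at least $1-\epsilon-o(1)$.
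\end{proof}

We use the following standard perturbation bound. If $\Omega_0$ has rank $k$ and $\hat Q=\SVD_k(\Omega_0+\Omega_1)$, then
\begin{equation}\label{eq:pert}
\cD(\hat Q,\Omega_0)\le2\|\Omega_1\|/\sigma_k(\Omega_0).
\end{equation}
Indeed, by Weyl's inequality,
\[
\sigma_k(\Omega_0)\,\cD(\hat Q,\Omega_0)\le\|(I-\Pi_{\hat Q})\Omega_0\|\le\sigma_{k+1}(\Omega_0+\Omega_1)+\|\Omega_1\|\le2\|\Omega_1\| .
\]

\begin{lemma}\label{lem:pilot}
We have $\cD(\hat G,B)=o_p(1)$. Consequently Lemma \ref{lem:strong} holds at both stages.
\end{lemma}

\begin{proof}
At either stage put $j=l+1$. Then
\[
\Omega\big((W_jY_j)^\top,z\big)=B\,\Omega(X^\top,z)\{(W_jA_j)^\top\otimes I\}+\Omega\big((W_jE_j)^\top,z\big).
\]
The columns of the first term lie in $\cM(B)$. Whenever Lemma \ref{lem:strong} applies, its $r$-th singular value is at least
\[
\sigma_r(B)\,\sigma_r\{\Omega(X^\top,z)\}\,\sigma_d(W_jA_j)\gtrsim_pn\lambda .
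\]
Transposing $V_t$ only rearranges the entries of $\Omega(V,z)$, so Lemma \ref{lem:noise} bounds the second term. By \eqref{eq:pert}, the estimator of $\cM(B)$ at that stage has squared loss
\begin{equation}\label{eq:stage}
O_p\Big\{\frac p{n\lambda T}\Big(1+\frac v{n\lambda}\Big)\Big\}.
\end{equation}
At stage 1, Lemma \ref{lem:strong} applies without proviso, and \eqref{eq:stage} is $O_p\{p^\gamma/(nT)+p^{2\gamma}/(n^2T)\}=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
The loss is at most one, so we may assume that $H$ exceeds a large constant. Let $\cI=\{4,5,6,7\}$ and $P=P_{\cI,H}$. Lemma \ref{lem:smooth} and \eqref{eq:pert} give
\[
\sigma_d(PA_\cI)\ge c\sqrt n,\qquad \cD(PA_\cI,A_\cI)\le CH^{-\kappa}.
\]
With $z=z^{(2)}$,
\[
\Omega(PY_\cI\hat G,z)=PA_\cI\,\Omega(X,z)(B^\top\hat G\otimes I)+\Omega(PE_\cI\hat G,z).
\]
The columns of the first term lie in $\cM(PA_\cI)$. Its $d$-th singular value is $\gtrsim_pn\lambda$ by Lemmas \ref{lem:strong} and \ref{lem:pilot}. By Lemma \ref{lem:noise}, the second term has norm $O_p(\|P\|_F\,n\lambda\delta)$. Thus \eqref{eq:pert} yields
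\begin{equation}\label{eq:part}
\cD(\hat Q_\cI,A_\cI)=O_p\big(\min(H,\sqrt n)\,\delta+H^{-\kappa}\big).
\end{equation}
By symmetry the same bound holds for $\cJ$.

Define $M$ as in \eqref{eq:glue}, with the true projectors $\Pi_{A_\cI}$ and $\Pi_{A_\cJ}$. Then $MA=0$, and $\|\hat M-M\|$ satisfies the bound in \eqref{eq:part}. For $y\in\R^n$ put $\zeta^2=y^\top My$. There are $b,b'\in\R^d$ with
\[
\zeta^2=\|R_\cI y-A_\cI b\|^2+\|R_\cJ y-A_\cJ b'\|^2 .
\]
Comparing the two terms on group 7 gives $\|A_7(b-b')\|\le2\zeta$. Hence $\|A(b-b')\|\le C\zeta$. Since $\cI$ and $\cJ$ cover all the sites, $\|y-Ab\|\le C\zeta$. Thus the kernel of $M$ is $\cM(A)$, and its other eigenvalues are at least $c$.

By Weyl's inequality, $\|\hat M\hat Q_A\|\le\|\hat M-M\|$. Therefore
\[
c\,\cD(\hat Q_A,A)\le\|M\hat Q_A\|\le2\|\hat M-M\| .
\]
This proves the first assertion. Since $\delta\to0$, the stated choice of $H$ gives the second.

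For the last assertion, write $R\hat Q_A=R\Pi_A\hat Q_A+R(I-\Pi_A)\hat Q_A$. If $\cD(\hat Q_A,A)$ is below a small constant, the first term has $d$-th singular value at least $c$ and the sum has rank $d$. Then \eqref{eq:pert} gives $\cD(R\hat Q_A,RA)\le C\cD(\hat Q_A,A)$. Otherwise this inequality is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
By Lemma \ref{lem:pilot}, the bound \eqref{eq:stage} holds at stage 2. There $v=\nu$, so the bound is $O_p(\Delta_B^2)$.
\end{proof}

\subsection{Lower bounds}

Take $a$ satisfying Assumption \ref{as:A} and replace it by $(A^\top A/n)^{-1/2}a$. Then $A^\top A=nI_d$, and Assumption \ref{as:A} holds with a larger constant. Put
\[
b=\min\{\lfloor\nu\rfloor,\lfloor p/(r+1)\rfloor\},\qquad k=\lfloor p/b\rfloor,\qquad\theta=n\lambda/b .
\]
Then $b\asymp\nu$, $k\ge r+1$, $k-r\asymp p/\nu$ and $(1+\theta)/(T\theta^2)\asymp\delta^2$. Let the columns of $V\in\R^{p\times k}$ be the normalized indicators of $k$ disjoint blocks of $b$ coordinates. The matrix $bVV^\top$ has diagonal entries at most $1$ and norm at most $\nu$.

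\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let all entries of all $X_t$ be independent standard normal variables. Let the nuggets be independent $N(0,bVV^\top)$ vectors. Take $B=\sqrt\lambda\,VU$, where $U\in\R^{k\times r}$ has orthonormal columns. Since $Y_t=Y_tVV^\top$, the data are equivalent to the independent vectors
\[
b^{-1/2}\vect(Y_tV)\sim N(0,I+\theta\Pi),\qquad\Pi=\Pi_U\otimes\Pi_A .
\]
We have $(I+\theta\Pi)^{-1}=I-\theta\Pi/(1+\theta)$, and the determinant does not depend on $U$ or $A$. The Kullback--Leibler divergence between two such samples is therefore
\begin{equation}\label{eq:KL}
\frac{T\theta^2}{4(1+\theta)}\|\Pi-\Pi'\|_F^2\le C\delta^{-2}\|\Pi-\Pi'\|_F^2 .
\end{equation}

\emph{A hypercube.} We follow Assouad's method \citep[see][Chapter 2]{Tsy}. Let $Q$ be either $A/\sqrt n$ or $VU$, with first column $q_1$, and keep the other loading matrix fixed. Let $v_1,\dots,v_J$ be orthonormal vectors orthogonal to $\cM(Q)$. When $Q=VU$, take them in $\cM(V)$. For $J\eta^2\le1/2$ and $\omega\in\{-1,1\}^J$, form $Q_\omega$ by replacing $q_1$ with
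\[
\sqrt{1-J\eta^2}\,q_1+\eta\sum_j\omega_jv_j .
\]
If $\omega$ and $\omega'$ differ in one coordinate, then $\|\Pi_{Q_\omega}-\Pi_{Q_{\omega'}}\|_F^2\le8\eta^2$. For $\eta\le c\delta$, \eqref{eq:KL} and Pinsker's inequality bound the total variation distance between the two laws by $1/2$.

Given an estimator $\hat Q$, let $\hat\omega_j$ be the sign of $v_j^\top\Pi_{\hat Q}q_1$, with ties broken arbitrarily. Let $Z$ be the number of wrong signs. Under the uniform prior on $\omega$, each sign is wrong with probability at least $1/4$. Since $Z\le J$, it follows that $\Pr(Z\ge J/8)\ge1/7$. Moreover $v_j^\top\Pi_{Q_\omega}q_1=\omega_j\eta\sqrt{1-J\eta^2}$, so
\[
\cD(\hat Q,Q_\omega)^2\ge\|(\Pi_{\hat Q}-\Pi_{Q_\omega})q_1\|^2\ge Z\eta^2/2 .
\]
Hence, for some $\omega$,
\begin{equation}\label{eq:cube}
\Pr\big\{\cD(\hat Q,Q_\omega)\ge\eta\sqrt J/4\big\}\ge1/7 .
\end{equation}

\emph{The variable loading space.} Take $J=k-r$ and $\eta=c\min(\delta,J^{-1/2})$. Then $\eta\sqrt J\asymp\min(\Delta_B,1)$, and \eqref{eq:cube} gives the second bound.

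\emph{The spatial loading space.} We must choose the $v_j$ so that the perturbed functions remain smooth. Divide $[0,1]^2$ into $H^2$ equal squares, where $H\le\sqrt n$. By separation, each square contains at most $Cn/H^2$ sites. The squares with fewer than $n/(2H^2)$ sites contain at most half of all sites. So at least $cH^2$ squares contain $n/(2H^2)$ sites or more. Keep at least a ninth of these, with both indices in fixed residue classes modulo 3.

Fix a smooth function that equals one on $[0,1]^2$ and has compact support in $(-1,2)^2$. Rescale and translate it to each retained square. The resulting bumps have disjoint supports. Multiply each by the factor that gives its vector of values at the sites norm $\sqrt n$. This factor is at most $\sqrt2H$.

Divide the bumps into batches of $d+1$, discarding any remainder. Each batch has a linear combination $\psi_j$, with coefficient vector of norm one, whose vector of values is orthogonal to the $d$ columns of $A$. Write that vector as $\sqrt n\,v_j$. For $H$ at least a constant $H_0$, this produces $J$ orthonormal vectors with $cH^2\le J\le H^2$. Since the supports are disjoint, every sum $\sum_j\omega_j\psi_j$ satisfies the smoothness conditions of Assumption \ref{as:A} with constant $CH^{\kappa+1}$.

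Let $n\ge n_0=H_0^2$ and $\bar\delta=\min(\delta,1)$. Take
\[
H=\max\big\{H_0,\lfloor\min(\sqrt n,\bar\delta^{-1/(\kappa+1)})\rfloor\big\},\qquad\eta=c_1\bar\delta,
\]
with $c_1$ a small constant. Then $\eta\sqrt J\le\eta H^{\kappa+1}\le c_1H_0^{\kappa+1}$. The functions $\sqrt{1-J\eta^2}\,a_1+\eta\sum_j\omega_j\psi_j$ therefore have uniformly bounded H\"older norms. Also $\|\sqrt n\,Q_\omega-A\|\le2\eta\sqrt{Jn}$, so for small $c_1$ each $\sigma_d(A_l)$ decreases by at most one half. All these models lie in $\cP(\nu,C_1)$ for a constant $C_1$. Finally $\eta\sqrt J\ge c\min(\Delta_A,1)$, and \eqref{eq:cube} gives the first bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
(i) Take $d=r=1$, $a\equiv1$ and $B=p^{-\gamma/2}\mathbf 1_p$, with independent standard normal factors $x_t$. Let $\varepsilon_t(s_i)=(-1)^tg_i\mathbf 1_p$, where the $g_i$ are independent uniform signs, independent of the factors. Assumptions \ref{as:X}--\ref{as:A} hold for groups of nearly equal size.

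The estimator of \citet{CYCY} splits the sites into two halves. It is the leading eigenvector of $\sum_{i,j}\hat\Omega_{ij}\hat\Omega_{ij}^\top$, where $\hat\Omega_{ij}$ is the sample cross-covariance between variable $i$ on the first half and variable $j$ on the second. Let $g^{(1)}$ and $g^{(2)}$ be the sign vectors on the two halves. Every $\hat\Omega_{ij}$ equals
\[
\frac1T\sum_t\big\{p^{-\gamma/2}x_t\mathbf 1+(-1)^tg^{(1)}\big\}\big\{p^{-\gamma/2}x_t\mathbf 1+(-1)^tg^{(2)}\big\}^\top=g^{(1)}g^{(2)\top}+o_p(n)
\]
in spectral norm. Centering the data changes this only by $o_p(n)$. By \eqref{eq:pert}, the estimated space is within $o_p(1)$ of $\cM(g^{(1)})$. Since $\mathbf 1^\top g^{(1)}=O_p(\sqrt n)$, the loss tends to one.

(ii) Use the Gaussian factors and the matrices $A$ and $V$ from the proof of Theorem \ref{thm:lower}. Choose $U_0,U_1\in\R^{k\times r}$ with orthonormal columns and $\cD(U_0,U_1)=\min(1,1/\theta)$. For $j=0,1$, put
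\[
B_j=\sqrt\lambda\,VU_j,\qquad\Sigma_j=bV\{I-\theta(\Pi_{U_j}-\Pi_{U_0})\}V^\top .
\]
Then $0\preceq\Sigma_j\preceq2bVV^\top$. Toss one fair coin, and let $\Pi_*$ be $\Pi_A$ on heads and $I-\Pi_A$ on tails. Set $E_t=\Pi_*Z_t\Sigma_j^{1/2}$, where the $Z_t$ are independent $n\times p$ standard Gaussian matrices. The coin, the $Z_t$ and the factors are independent.

This nugget is stationary and uncorrelated over time, and $\Var\{\vect(E_t)\}=\frac12\Sigma_j\otimes I_n$. Both models therefore belong to the enlarged class. Given heads, the vectors $\vect(Y_t)$ are independent centered Gaussian vectors with covariance
\[
(n\lambda V\Pi_{U_j}V^\top+\Sigma_j)\otimes\Pi_A=bV(I+\theta\Pi_{U_0})V^\top\otimes\Pi_A ,
\]
which does not depend on $j$. The two laws are thus within total variation distance $1/2$. By the triangle inequality, under one of them the loss of any given estimator is at least $\frac12\min(1,1/\theta)$ with probability at least $1/4$. Finally $1/\theta\asymp\nu/(n\lambda)$.
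\end{proof}

\subsection{Signal matrix and spatial prediction}

\begin{proof}[Proof of Theorem \ref{thm:signal}]
By Lemma \ref{lem:smooth}, $\|W_7R_7y\|\ge c\|y\|$ for $y\in\cM(A)$. Since $\cD(\hat Q_A,A)=o_p(1)$, we have $\sigma_d(W_7R_7\hat Q_A)\ge c$ with probability tending to one. On this event the matrix $F=\hat Q_A(W_7R_7\hat Q_A)^+$ has bounded norm and satisfies $FW_7R_7\hat Q_A=\hat Q_A$. Hence
\[
\hat\Xi_t-\Xi_t=(FW_7R_7-I)(I-\Pi_{\hat Q_A})\,\Xi_t\,\Pi_{\hat Q_B}-\Xi_t(I-\Pi_{\hat Q_B})+FW_7E_{7,t}\Pi_{\hat Q_B}.
\]
We have $\|\Xi_t\|_F=O_p(\sqrt{n\lambda})$. By Theorems \ref{thm:A} and \ref{thm:B}, the first two terms have Frobenius norm $O_p\{\sqrt{n\lambda}(\Delta_A+\Delta_B)\}$. The estimator $\hat Q_B$ uses only groups 1--4, so \eqref{eq:var} shows that the third term has Frobenius norm $O_p(\sqrt\nu)$. Dividing by $\sqrt{np}$ proves the first assertion.

The second follows from \eqref{eq:interp} and the identity
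\[
\hat\xi_t(s)-\xi_t(s)=(\hat\Xi_t-\Xi_t)^\top\varphi(s)+BX_t^\top\{A^\top\varphi(s)-a(s)\}.\qedhere
\]
\end{proof}

\end{document}
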